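# Beyond the Best Arm in Restless Bandits with Arbitrary Passive Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restless bandits in which the played arm follows an unknown Markov chain and an idle arm follows an arbitrary unknown process. Existing algorithms for this model have logarithmic *weak* regret, measured against the best single arm. We show that one can also compete with the optimal policy, and we determine what this costs. Suppose that the law of the passive process depends only on the state in which the arm was left, and that each of the $N$ arms forgets its state in $H$ plays, in a coupling sense. Although the model has infinitely many unrelated parameters, its minimax *strong* regret, measured against the optimal policy, is $\Theta(NH\sqrt{T\log T})$ for any fixed number $S\ge3$ of states. The two regrets cannot be minimized together. For weak regret budgets $W$ between the orders $\log T$ and $\sqrt{T\log T}$, the best strong regret is $\Theta(T\log W/W)$. In particular, logarithmic weak regret allows strong regret $\Theta(T\log\log T/\log T)$ and no less. One algorithm with a tunable planning horizon attains the whole curve, and its weak regret bound holds even for adversarial passive dynamics. Ergodicity and reversibility cannot replace the coupling condition.

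## I. Introduction

In a restless multi-armed bandit (RMAB) [1], arms keep changing while they are not played. Tekin and Liu [2], Liu, Liu and Zhao [3], and Gafni and Cohen [4] studied a particularly general learning version of this problem. The player observes only the arm it plays. That arm moves by an unknown Markov matrix, and no model is imposed on the other arms. An idle channel may drift, recover, deteriorate, or follow a periodic schedule.

### A. Performance Measures

The measure used in [2]–[4] is the *weak regret*, the loss relative to always playing the arm with the largest stationary mean. A player who knows the dynamics can often do better by a constant per slot, by leaving an arm in a poor state and returning at the right time. The loss relative to this player is the *strong regret*. Tekin and Liu [2] name it as the ideal criterion and set it aside as intractable.

This leaves two questions. Can the optimal policy be learned when the passive process is arbitrary? If so, must the logarithmic weak regret be given up?

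### B. Existing Approaches

The RCA [2], DSEE [3] and ASR [4] algorithms neutralize the passive dynamics by playing arms in consecutive runs. They spend all but $O(\log T)$ slots on the best arm, so their strong regret is linear whenever switching raises the average reward.

Algorithms with strong regret guarantees use a model of the passive dynamics. In the work of Ortner, Ryabko, Auer and Munos [5], an arm revisited after $\tau$ slots has transition matrix $P^\tau$. All long idle periods then look alike and can be merged. In our setting each $\tau$ has its own unknown matrix, and these matrices need not converge or be related in any way.

### C. Main Results

1) *Algorithm:* We introduce Audited Optimistic Planning (AOP), in which a planner with horizon $L$ competes with the single arms. An arm can be revisited after $\tau$ slots at most $L/\tau$ times per plan. It therefore suffices to learn that transition to accuracy $\tau/L$, at a cost of order $L/\tau$. Summing over $\tau$, the player pays order $L\log L$ to come within order $1/L$ of the optimal reward per slot.

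2) *Minimax strong regret:* AOP has strong regret $O(SNH\sqrt{T\log T})$. Every policy has strong regret $\Omega(NH\sqrt{T\log T})$ on some system with three states per arm. For fixed $S$, the dependence on $N$, $H$ and $T$ is thus optimal, including the logarithm.

3) *The trade-off between the two regrets:* For fixed system parameters, AOP attains each row below without knowing $T$. In each row, no policy with that order of weak regret has a smaller order of worst-case strong regret.

| Planning horizon at time $t$ | Weak regret | Strong regret |
|---|---|---|
| $\log t/\log\log t$ | $\log T$ | $T\log\log T/\log T$ |
| $t^\alpha/\log t$, $0<\alpha\le1/2$ | $T^\alpha$ | $T^{1-\alpha}\log T$ |
| $\sqrt{t/\log t}$ | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ |

4) *The role of coupling:* If the active chains are only assumed to be irreducible, aperiodic and reversible, as in [4], the minimax strong regret is linear.

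### D. Related Work

For arms that follow the same Markov chain whether played or not, [5] proves strong regret $\tilde O(\sqrt T)$. Jung and Tewari [6] give Bayesian bounds for an episodic version. Wang, Huang and Lui [7] use coupling to obtain polynomial dependence on the number of arms, and our Lemma 1 is an argument of that type. Barak et al. [8] recently obtained logarithmic regret against the myopic policy. Hira et al. [9] allow separate active and passive matrices and hidden states, but compare with the best single arm. None of these works bounds the strong regret for an arbitrary passive process.

Recovering bandits, where rewards depend on the idle time alone, are the case $H=1$ without state dependence. Kleinberg and Immorlica [10] treat concave increasing recovery curves, and Pike-Burke and Grünewälder [11] treat Gaussian process priors. The closest result is that of Simchi-Levi, Zheng and Zhu [12]. For monotone curves, they obtain $\tilde O(N\sqrt T)$ regret relative to a constant fraction of the optimum, with an efficient algorithm. Guha, Munagala and Shi [13] study planning with known transitions that depend on both the state and the idle time.

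Several tools come from elsewhere. Confidence widths that avoid a union bound originate with MOSS [14]. Lattimore [15] used unequal widths to characterize the trade-off between regrets against different fixed arms, and our trade-off is inspired by his. We also use optimistic dynamic programming [16], span truncation [17], a finite-horizon reduction [18], and a bisimulation-type distance [19]. The audit is related to conservative bandits [20] and to misspecification tests in model selection [21].

## II. System Model and Problem Formulation

There are $N\ge2$ arms. Arm $i$ has a known finite set of reward states $\mathcal S^i\subset[0,1]$, and $S\ge2$ bounds the sizes of these sets. At time $t$ the player selects an arm $a_t$, then observes and collects its state $Y_t$. Write $R(T)=\sum_{t\le T}Y_t$. A play has *lag* $\tau$ if the same arm was last played $\tau$ slots earlier.

Suppose arm $i$ is played with lag 1 and its previous observation was $x$. Given the past, $Y_t$ then has law $P^i(x,\cdot)$, where $P^i$ is unknown, irreducible and aperiodic. Let $\mu_i$ be its stationary mean, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The first observation of each arm has an arbitrary conditional law.

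We consider two kinds of passive dynamics.

- Under *unrestricted* dynamics, a play with lag $\tau\ge2$ has any conditional law. An adversary may choose it as a function of the time and the entire past.
- Under *time-invariant* dynamics, an idle arm follows an arbitrary process whose law depends only on the state in which it was left. That is, there are unknown stochastic matrices $Q^i_1=P^i,Q^i_2,Q^i_3,\dots$ such that, given the past, a play of arm $i$ with lag $\tau$ and previous observation $x$ has law $Q^i_\tau(x,\cdot)$.

In the usual convention, a played arm makes one active transition before the passive process takes over. This is the special case
$$Q^i_\tau=P^iG^i_\tau\qquad(\tau\ge2),\tag{1}$$
where the $G^i_\tau$ are arbitrary stochastic matrices.

Let $V^*(T)$ be the largest value of $\mathbb E R(T)$ for a player who knows the model and observes only the played arm. The weak and strong regrets are
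$$r_w(T)=T\mu^*-\mathbb ER(T),\qquad r_s(T)=V^*(T)-\mathbb ER(T).$$

The player is given an integer $H\ge1$ that bounds the memory of an arm in the following sense.

**Definition 1.** The *coupling condition* holds on a set of lags if each arm has a function $\rho_i:\mathcal S^i\times\mathcal S^i\to[0,H]$, vanishing on the diagonal, with the following property. For every lag $\tau$ in the set and all $x,x'$, some coupling $(Y,Y')$ of $Q^i_\tau(x,\cdot)$ and $Q^i_\tau(x',\cdot)$ satisfies
$$|x-x'|+\mathbb E\rho_i(Y,Y')\le\rho_i(x,x').\tag{2}$$

At lag 1, every irreducible aperiodic chain satisfies the condition for some $H$. One takes $\rho_i$ to be the expected meeting time of two independent copies.

Under (1), the condition holds at all lags, *whatever the passive process*, as soon as
$$\max_{x,x'}\|P^i(x,\cdot)-P^i(x',\cdot)\|_{TV}\le1-1/H.\tag{3}$$
Indeed, $G^i_\tau$ cannot increase total variation, so $\rho_i=H\mathbf 1\{x\ne x'\}$ works. Every ergodic Gilbert–Elliott channel satisfies (3) for some $H$, as does every matrix with a positive column.

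Let $\mathcal C(N,S,H)$ be the class of systems with time-invariant passive dynamics that satisfy the coupling condition at all lags. Logarithms are natural, and $\operatorname{sp}f=\max f-\min f$.

## III. The Audited Optimistic Planning (AOP) Algorithm

The algorithm uses $H$ and a nondecreasing schedule $L(t)\in\{2,4,8,\dots\}$ with $L(t)\le t+1$. Time is divided into single-arm epochs and planning epochs. At the first slot $s$ of each epoch, the player computes an index for every arm and an index for the planner.

### A. The structure of single-arm epochs

The $k$th single-arm epoch of arm $i$ consists of $2^{k-1}$ consecutive plays. Let $n_i$ and $\bar Y_i$ be the length and average reward of its most recent one. The index of arm $i$ is
$$I_i=\min\{1,\bar Y_i+w(n_i,s)\},\qquad w(n,s)=6\sqrt{H\log(2s)/n}.\tag{4}$$
We set $I_i=1$ if the arm has had no such epoch. This part is a standard upper confidence rule with doubling, similar to that of [9].

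### B. The structure of planning epochs

A planning epoch lasts $L=L(s)$ slots. A *cell* $z=(i,x,\tau)$ consists of an arm, a previous observation and a lag, and we write $Q_z=Q^i_\tau(x,\cdot)$. Let $n_z$ be the number of plays in cell $z$ before time $s$. Let $\hat Q_z$ be the empirical law of their outcomes, or any law if $n_z=0$. For $1\le\tau<L$, define a tolerance and a bonus by
$$\epsilon_\tau=\frac\tau L,\qquad b_\tau(n)=\min\Big\{1,\Big(\frac{16S^2}{n^2\epsilon_\tau}\Big)^{1/3}\Big\},\qquad b_\tau(0)=1.\tag{5}$$

The planner keeps a memory $m=(m_1,\dots,m_N)$. If arm $i$ has not yet been played in this epoch, then $m_i=\bot$. Otherwise $m_i=(x,\tau)$ records its last observation and the lag it would have if played now. Let $m[i,y]$ be the memory in the next slot after arm $i$ returns $y$. The initial memory is denoted $m^\bot$.

Set $\tilde V_{L+1}=0$. For $u=L,\dots,1$ and each $m,i$, put
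$$f(y)=y+\tilde V_{u+1}(m[i,y]),\qquad\bar f=\min\{f,\ \min f+H\},$$
and
$$\tilde V_u(m)=\max_i\begin{cases}\max\bar f,&m_i=\bot,\\ \hat Q_z\bar f+Hb_\tau(n_z),&m_i=(x,\tau),\ z=(i,x,\tau).\end{cases}\tag{6}$$
In the $u$th slot of the epoch, the player selects a maximizing arm. Counts and estimates are not updated within an epoch.

### C. The selection rule

The planner's index $I_0$ is treated as a promised reward per slot. Its *debt* $D_L$ is the sum, over completed planning epochs of length $L$, of $LI_0$ minus the reward collected. Define
$$B_L=11NS^2HL\log(2L),\qquad I_0=\begin{cases}\min\Big\{1,\dfrac{\tilde V_1(m^\bot)-4NH}{L}\Big\},&D_L\le B_L,\\[2mm]-\infty,&D_L>B_L.\end{cases}\tag{7}$$
We say that the audit *fails at level $L$* if $D_L$ ever exceeds $B_L$.

### D. High-level pseudocode and implementation

1) Start with all counts and debts equal to zero.

2) Compute $I_0,I_1,\dots,I_N$ and select a largest index.

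3) Run a planning epoch if $I_0$ was selected, and a single-arm epoch of arm $i$ if $I_i$ was selected. Update the statistics and return to Step 2.

Solving (6) takes $O(N(SL)^{N+1})$ operations. This is polynomial for a fixed number of arms and exponential in $N$.

## IV. Regret Analysis

All proofs are in the Appendix. The letters $c$ and $C$ denote positive absolute constants.

### A. Upper Bounds under AOP

**Theorem 1.** *Let $T\ge1$ and $L_T=L(T)$.*

*(a) Suppose the coupling condition holds at lag 1. Under unrestricted passive dynamics, AOP satisfies*
$$r_w(T)\le CH\Big[\Big(N+\sum_{i:\Delta_i>0}\frac1{\Delta_i}\Big)\log(2T)+NS^2L_T\log(2L_T)\Big].$$

*(b) On every system in $\mathcal C(N,S,H)$, it also satisfies*
$$r_s(T)\le C\Big[NH\sum_{t=1}^T\frac1{L(t)}+NHS^2L_T\log(2L_T)+\sqrt{NHT\log(2T)}\Big].$$

### B. Lower Bounds

**Theorem 2.** *For all $N\ge2$ and $H\ge1$, there are irreducible, aperiodic, reversible active matrices on at most three states that satisfy (3), have $\Delta_2=\dots=\Delta_N=1/10$, and have the following properties. The suprema are over time-invariant passive dynamics of the form (1). The policy is arbitrary and may know $T$ and the active matrices.*

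*(a) If $T\ge C(NH^2)^5$, then $\sup r_s(T)\ge cNH\sqrt{T\log T}$.*

*(b) If $L\ge(100NH^2)^2$ is an integer and $T\ge4L$, then*
$$\sup r_w(T)\le10^{-6}NHL\log L\quad\Longrightarrow\quad\sup r_s(T)\ge\frac{HT}{500L}-NH.$$

**Corollary 1 (Minimax regret).** *For $S\ge3$ and $T\ge C(NH^2)^5$,*
$$cNH\sqrt{T\log T}\le\inf_{\text{policies}}\ \sup_{\mathcal C(N,S,H)}r_s(T)\le CSNH\sqrt{T\log T}.$$
*AOP attains the upper bound for all $T\ge2$ with a single schedule.*

**Corollary 2 (Trade-off).** *Fix $N$, $H$, $S\ge3$ and $0<\Delta\le1/10$. Consider the systems in $\mathcal C(N,S,H)$ whose nonzero gaps are at least $\Delta$. Let $r^*(T,W)$ be the minimax strong regret on these systems among policies that have $r_w(T)\le W$ on all of them. There is a constant $c_0$ such that, for large $T$,*
$$r^*(T,W)=\Theta\Big(\frac{T\log W}{W}\Big)\qquad\text{uniformly for } c_0\log T\le W\le\sqrt{T\log T}.$$
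*The constants depend only on $N,H,S,\Delta$.*

The last result shows that the coupling condition cannot simply be dropped.

**Theorem 3.** *There are three irreducible, aperiodic, reversible active matrices on at most four states such that every policy has $\sup r_s(T)\ge T/12-O(T^{3/4})$. The supremum is over time-invariant passive dynamics of the form (1).*

### C. Theoretical Comparison with Existing Results

With $L(t)\asymp\log t/\log\log t$, AOP has logarithmic weak regret uniformly over the passive dynamics, as RCA, DSEE and ASR do. It also attains the optimal average reward on all of $\mathcal C(N,S,H)$, which they do not. Its convergence is slow, but Corollary 2 shows that the logarithmic guarantee itself forces this. No policy with that guarantee has worst-case strong regret $O(T^{1-\eta})$ for any $\eta>0$.

If only strong regret matters, Corollary 1 shows that the exponent $1/2$ obtained in [5] survives when $P^2,P^3,\dots$ are replaced by infinitely many unrelated matrices.

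For $H=1$, the systems in Theorem 2 are recovering bandits. Conversely, Bernoulli rounding places any recovering bandit with independent $[0,1]$ rewards under the analysis of Theorem 1, with $S=2$ and $H=1$. Recovering bandits with arbitrary curves and unbounded delays therefore have minimax regret $\Theta(N\sqrt{T\log T})$ against the exact optimum, for $T$ as in Corollary 1.

## V. Conclusion

An arbitrary time-invariant passive process can be learned and exploited, provided that arms forget their states when played. The minimax cost is of order $NH\sqrt{T\log T}$, and a weak regret budget $W$ raises its order in $T$ to $T\log W/W$.

Three questions remain open. The optimal dependence on $S$ is not determined. The constants in the two sides of the trade-off differ by a factor of order $NS^2$. We also do not know which parts of the curve can be attained efficiently for large $N$, relative to an approximate benchmark.

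## VI. Appendix

Steps 1–5 prove Theorem 1. Step 6 proves Theorem 2, Step 7 the corollaries, and Step 8 Theorem 3.

We use the following standard fact; see, e.g., [22]. Let $M_1,M_2,\dots$ be martingale differences, each confined to an interval of length $h$ determined by the past. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give, for $\eta,v>0$,
$$\Pr\Big\{\exists n:\ \sum_{j\le n}M_j\ge n\eta h^2/8+v\Big\}\le e^{-\eta v}.\tag{8}$$
For fixed $n$ this yields the Azuma–Hoeffding bound $\Pr\{\sum_{j\le n}M_j\ge v\}\le e^{-2v^2/(nh^2)}$.

### Step 1: Bounding the optimal reward

Steps 1–3 concern a system in $\mathcal C(N,S,H)$.

Fix a horizon $L\ge1$ and real charges $q(i,\tau)$. Consider an auxiliary control problem with the true matrices. The controller chooses the first observation of each arm, and pays $q(i,\tau)$ for each later play of arm $i$ with lag $\tau$. Its value satisfies $V^q_{L+1}=0$ and
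$$V^q_u(m)=\max_i\begin{cases}\max f^q_{m,i},&m_i=\bot,\\ Q_{(i,x,\tau)}f^q_{m,i}-q(i,\tau),&m_i=(x,\tau),\end{cases}$$
where $f^q_{m,i}(y)=y+V^q_{u+1}(m[i,y])$. Let $J_L=V^0_1(m^\bot)$ and $g=\inf_{L\ge1}J_L/L\in[0,1]$.

**Lemma 1.** *For all $q,u,m,i$, we have $\operatorname{sp}f^q_{m,i}\le H$.*

*Proof.* Put $\bar\rho_j(x,x')=\rho_j(x,x')-|x-x'|$, which is nonnegative by (2). Let $m,m'$ have the same unplayed arms and the same lags, with recorded states $x_j,x_j'$. We show by backward induction that
$$V^q_u(m)-V^q_u(m')\le\sum_j\bar\rho_j(x_j,x_j'),$$
where the sum runs over the played arms. This holds for $u=L+1$. If it holds for $u+1$, then
$$f^q_{m,i}(y)-f^q_{m',i}(y')\le\rho_i(y,y')+\sum_{j\ne i}\bar\rho_j(x_j,x'_j).\tag{9}$$
If $m_i=\bot$, take $y'=y$ and maximize over $y$. Otherwise, average (9) under the coupling in (2). The charges cancel because the lags agree. Maximizing over $i$ completes the induction. Taking $m'=m$ in (9) proves the lemma. ∎

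**Lemma 2.** *For all $T$, $V^*(T)\le gT+NH$.*

*Proof.* Consider $L$ consecutive slots of the real system after any history, with the memory started at $m^\bot$. Under any policy, the reward collected so far plus $V^0_u(m)$ is a supermartingale. The expected reward in these slots is therefore at most $J_L$.

Under the maximizing actions, this process has zero drift except at first plays. There are at most $N$ of those, and each loses at most $H$ by Lemma 1. So some policy earns at least $J_L-NH$.

Splitting $LT$ slots in two ways gives $L(J_T-NH)\le V^*(LT)\le TJ_L$. Hence $V^*(T)\le J_T\le TJ_L/L+NH$ for every $L$. ∎

### Step 2: Bounding the estimation errors

Give each cell $z$ an infinite i.i.d. sequence with law $Q_z$, independently across cells, and let the $n$th play in $z$ return its $n$th entry. First observations use separate randomness. This construction has the correct law.

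Let $d_z(n)$ be the total variation distance between $Q_z$ and the empirical law of the first $n$ entries, with $d_z(0)=1$. Put $\bar d_z(n)=\sup_{k\ge n}d_z(k)$. Fix $L$. For $z=(i,x,\tau)$ with $\tau<L$, write $\epsilon=\epsilon_\tau$ and define
$$\xi_z=\epsilon\sum_{n\ge1}(\bar d_z(n)-\epsilon)_+,\qquad\beta(i,\tau)=\max_x\sup_{n\ge0}\big(d_{(i,x,\tau)}(n)-b_\tau(n)\big)_+.$$

**Lemma 3.** *We have (a) $\mathbb Ee^{\xi_z}\le e^S$; (b) $\mathbb E\beta(i,\tau)\le2\epsilon$; and (c) $\sum_{n\ge1}(b_\tau(n)-\epsilon)_+\le8S/\epsilon$.*

*Proof.* For $\gamma>0$, let $\sigma_z(\gamma)$ be the last $n\ge1$ with $d_z(n)>\gamma$, or zero if there is none. Suppose $\gamma^2\sigma_z(\gamma)\ge v>0$. Then, for some $n\ge v/\gamma^2$ and some set of states, the centered count of that set exceeds $n\gamma\ge n\gamma/2+v/(2\gamma)$. Apply (8) with $h=1$ and $\eta=4\gamma$ to each set. This gives
$$\Pr\{\gamma^2\sigma_z(\gamma)\ge v\}\le2^Se^{-2v}.\tag{10}$$

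(a) By (10),
$$\mathbb Ee^{\gamma^2\sigma_z(\gamma)}\le\int_0^\infty\min\{1,2^Sa^{-2}\}\,da=2^{1+S/2}\le e^S.$$
The number of $n\ge1$ with $\bar d_z(n)>\gamma$ is $\sigma_z(\gamma)$, so
$$\xi_z=\int_\epsilon^\infty\gamma^2\sigma_z(\gamma)\,\frac{\epsilon\,d\gamma}{\gamma^2}.$$
The measure $\epsilon\gamma^{-2}d\gamma$ has mass one on this range. Jensen's inequality proves (a).

(b) Suppose $d_z(n)>\max\{\epsilon,b_\tau(n)\}$. Put $\gamma_l=2^l\epsilon$, and choose $l\ge0$ with $\gamma_l<d_z(n)\le2\gamma_l$. Then $b_\tau(n)<\min\{1,2\gamma_l\}$, so (5) gives $n>4S\epsilon^{-1/2}(2\gamma_l)^{-3/2}$. Hence $\gamma_l^2\sigma_z(\gamma_l)>S2^{(l+1)/2}$. By (10) and a union bound over $x$,
$$\mathbb E\beta(i,\tau)\le\epsilon+\epsilon\sum_{l\ge0}2^{l+1}S2^S\exp(-S2^{(l+3)/2})\le2\epsilon.$$
The last step uses $S2^S\le e^{1.1S}$ and $S\ge2$.

(c) At most $4S\epsilon^{-1/2}\gamma^{-3/2}$ integers $n\ge1$ have $b_\tau(n)>\gamma$. Integrate over $\gamma>\epsilon$. ∎

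### Step 3: Analyzing the planner

The bonuses are too small to make all the confidence bounds hold at once. The next lemma shows that optimism holds up to a small expected error.

**Lemma 4.** *For each $L$ there is a random variable $\Gamma_L\ge0$ with $\mathbb E\Gamma_L\le2NH$ such that $\tilde V_1(m^\bot)\ge J_L-\Gamma_L$ for all values of the counts.*

*Proof.* Take the charges $q=H\beta$. We show by backward induction that $\tilde V_u\ge V^q_u$.

The induction hypothesis gives $f\ge f^q_{m,i}$. Truncation is monotone, and by Lemma 1 it leaves $f^q_{m,i}$ unchanged. Thus $\bar f\ge f^q_{m,i}$, which settles the case $m_i=\bot$. Otherwise, since $\operatorname{sp}\bar f\le H$,
$$\hat Q_z\bar f+Hb_\tau(n_z)\ge Q_z\bar f-H\big(d_z(n_z)-b_\tau(n_z)\big)\ge Q_zf^q_{m,i}-q(i,\tau).$$
This completes the induction.

Now fix an optimal strategy for the auxiliary problem without charges. Let $k(i,\tau)$ be its expected number of plays of arm $i$ with lag $\tau$. These numbers are deterministic, and $\sum_\tau\tau k(i,\tau)\le L$ for each $i$. Using the same strategy with charges gives $V^q_1(m^\bot)\ge J_L-\Gamma_L$, where
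$$\Gamma_L=H\sum_{i,\tau}k(i,\tau)\beta(i,\tau).$$
By Lemma 3(b), $\mathbb E\Gamma_L\le2H\sum_{i,\tau}k(i,\tau)\tau/L\le2NH$. ∎

**Lemma 5.** *The audit fails at level $L$ with probability at most $2/L$.*

*Proof.* Consider a planning epoch of length $L$. Let $m^u$, $f_u$ and $y_u$ be the memory, the function $f$ of the selected arm, and the observation in its $u$th slot. Telescoping gives
$$\tilde V_1(m^\bot)-\sum_uy_u=\sum_u\big[\tilde V_u(m^u)-f_u(y_u)\big]\le\sum_u\big[\tilde V_u(m^u)-\bar f_u(y_u)\big].$$

The first play of an arm in the epoch contributes at most $H$. Call the other plays *repeat plays*. A repeat play in cell $z$ contributes at most $2H\epsilon_\tau+H\psi_z(n_z)+M$, where
$$\psi_z(n)=(\bar d_z(n)-\epsilon_\tau)_++(b_\tau(n)-\epsilon_\tau)_+,\qquad M=Q_z\bar f_u-\bar f_u(y_u).$$
The lags of the repeat plays of one arm sum to at most $L$. The terms $2H\epsilon_\tau$ therefore total at most $2NH$ per epoch. By (7), after $k$ epochs of length $L$,
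$$D_L\le H\sum\psi_z(n_z)+\Big(\sum M-kNH\Big),\tag{11}$$
where both sums run over the repeat plays of those epochs.

*The first sum.* A cell has at most $\lfloor1/\epsilon_\tau\rfloor$ repeat plays per epoch. At its $j$th repeat play in these epochs, the count in use is therefore at least $j-\lfloor1/\epsilon_\tau\rfloor$. The function $\psi_z$ is nonincreasing and at most 2. By Lemma 3(c), the total contribution of $z$ over all time is at most
$$(2+\xi_z+8S)/\epsilon_\tau\le(9S+\xi_z)L/\tau.$$
Put $\ell=\log(2L)$, so that $\sum_{\tau<L}1/\tau\le\ell$, and let $\Xi=\sum_z\xi_z/\tau$. Independence, Jensen's inequality and Lemma 3(a) give
$$\mathbb Ee^\Xi\le\prod_z(\mathbb Ee^{\xi_z})^{1/\tau}\le e^{NS^2\ell}.$$
By Markov's inequality, outside an event of probability $1/L$, we have $\sum\psi_z(n_z)\le L(10NS^2\ell+\log L)$ for all $k$.

*The second sum.* List the slots of these epochs in order. Set $M=0$ at first plays, and also after the list ends if it is finite. These are martingale differences with range $H$. Apply (8) with $\eta=8/(HL)$ and $v=HL\log L$. Outside an event of probability $L^{-8}$, we get $\sum M-kH\le HL\log L$ for all $k$.

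Outside both events, (11) gives $D_L\le HL(10NS^2\ell+2\log L)\le B_L$ at all times. ∎

### Step 4: Analyzing the single-arm epochs

This step allows unrestricted passive dynamics and uses (2) only at lag 1.

Let $F_n(x)$ be the expected sum of the first $n$ states of the chain $P^i$ started at $x$. Induction with (2) gives $F_n(x)-F_n(x')\le\rho_i(x,x')\le H$. The stationary average of $F_n$ is $n\mu_i$, so
$$|F_n(x)-n\mu_i|\le H.\tag{12}$$

Let $\mathcal A$ and $\mathcal P$ be the sets of slots up to $T$ in single-arm and planning epochs, respectively. Each arm starts at most $\log_2(2T)$ single-arm epochs by time $T$. The length of each, truncated at $T$, is known when it starts. Hence
$$\mathbb E\sum_{t\in\mathcal A}(\mu_{a_t}-Y_t)\le NH\log_2(2T).\tag{13}$$

Now condition on the past at the start of a single-arm epoch of length $n\ge H$. Reveal its observations in blocks of $H$ slots. The Doob martingale of their sum has at most $2n/H$ increments. Each has range at most $2H$, with $H$ from the block itself and $H$ from the expected remainder. By (12) and Azuma–Hoeffding, for $v\ge1$,
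$$\Pr\big\{|\bar Y-\mu_i|>3\sqrt{Hv/n}\big\}\le2e^{-v}.$$
For $n<H$ this bound is trivial.

Let $\mathcal E_s$ be the event that, for some arm $i$, some single-arm epoch of length $n\le s$ has an average that differs from $\mu_i$ by more than $w(n,s)$. Taking $v=4\log(2s)$ gives $\Pr(\mathcal E_s)\le2Ns(2s)^{-4}$.

Call an epoch of either type *bad* if $\mathcal E_s$ holds for its starting time $s$, and *good* otherwise. An epoch starting at $s$ has length at most $s+1\le2s$. Therefore
$$\mathbb E[\text{total length of bad epochs}]\le\sum_{s\ge1}2s\Pr(\mathcal E_s)\le N.\tag{14}$$

### Step 5: Proving Theorem 1

Let $U_t\in[0,1]$ be the index selected for the epoch containing $t$.

When the last planning epoch of length $L$ up to time $T$ begins, we have $D_L\le B_L$. That epoch adds at most $L$ to $\sum(U_t-Y_t)$. So on every sample path, under any dynamics,
$$\sum_{t\in\mathcal P}(U_t-Y_t)\le\sum_{L=2,4,\dots,L_T}(B_L+L)\le4B_{L_T}.\tag{15}$$

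In every good epoch, $U_t\ge\mu^*$. In a good single-arm epoch of arm $i$ of length $2n\ge2$ that starts by time $T$, we have in addition
$$\mu^*\le U_t\le\mu_i+2w(n,T).\tag{16}$$

*Part (a).* Write
$$r_w(T)=\mathbb E\Big[\sum_{\mathcal P}(\mu^*-U_t)+\sum_{\mathcal A}\Delta_{a_t}\Big]+\mathbb E\sum_{\mathcal P}(U_t-Y_t)+\mathbb E\sum_{\mathcal A}(\mu_{a_t}-Y_t).$$
The last two terms are bounded by (15) and (13). In the first term, bad epochs contribute at most $N$ by (14), and good planning epochs contribute at most zero.

If $\Delta_i>0$, then (16) forces $n\le144H\log(2T)/\Delta_i^2$. The epoch lengths of an arm are distinct powers of two. Its good single-arm epochs thus have total length at most $1+576H\log(2T)/\Delta_i^2$. Multiplying by $\Delta_i$ and summing proves (a).

*Part (b).* By Lemma 2,
$$r_s(T)\le NH+\mathbb E\sum_{t\le T}(g-U_t)+\mathbb E\sum_{\mathcal A}(U_t-\mu_{a_t})+\mathbb E\sum_{\mathcal P}(U_t-Y_t)+\mathbb E\sum_{\mathcal A}(\mu_{a_t}-Y_t).$$
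Again (15) and (13) bound the last two terms.

For the first sum, define
$$\zeta_L=\mathbf 1\{\text{the audit fails at level }L\}+(4NH+\Gamma_L)/L.$$
Lemmas 4 and 5 give $\mathbb E\zeta_L\le7NH/L$. If $t$ lies in an epoch starting at $s$, then $g-U_t\le\zeta_{L(s)}$, because $U_t\ge\max\{I_0,0\}$ and $J_L\ge gL$. Also $s\ge t/2$. Summing over the powers of two $L\ge L(\lceil t/2\rceil)$ gives $\mathbb E(g-U_t)\le14NH/L(\lceil t/2\rceil)$. The first sum is therefore at most $28NH\sum_{t\le T}1/L(t)$.

In the second sum, first epochs and bad epochs contribute at most $2N$. By (16), any other epoch, of length $2n$, contributes at most $24\sqrt{nH\log(2T)}$. For each arm, these values of $n$ are distinct powers of two, so their square roots sum to at most four times the largest square root. They are lengths of completed epochs, so the largest values for the $N$ arms sum to at most $T$. By Cauchy–Schwarz, the second sum is at most $2N+96\sqrt{NHT\log(2T)}$.

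Finally, $\sum_{t\le T}1/L(t)\ge\sum_{t\le T}1/(t+1)\ge c\log(2T)$, which absorbs the remaining terms. ∎

### Step 6: Proving Theorem 2

We make many lags slightly unprofitable, and hide among them one profitable lag per arm. Fix $\tau_0=100NH^2$, an integer $L\ge\tau_0^2$, and $T\ge4L$.

**Step 6.1: The systems.** Arm 1 has the single state $1/2$. Each arm $i\ge2$ has states $0,1/2,1$, first observation $1/2$, and active matrix
$$P=(1-1/H)I+(1/H)\mathbf 1\pi,\qquad\pi=(2/5,\,2/5,\,1/5).$$
This matrix is irreducible, aperiodic and reversible. It satisfies (3) and has stationary mean $2/5$.

Let $\delta=6/(5H+1)$, so that $5H/6\le1/\delta\le H$. Let $G$ move to state 1 with probability $\delta/6$ and otherwise stay put. Direct multiplication gives
$$\bar Q:=PG=(1-\delta)I+\delta\,\mathbf 1\,(1/3,\,1/3,\,1/3).$$
Let $K_\theta$ fix the states 0 and 1, and send $1/2$ to 1 with probability $1/2+\theta$ and to 0 otherwise.

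Let $\mathcal T$ be the set of even integers in $[\tau_0,L]$, and put $\theta_\tau=\tau/(4L)$. A system is indexed by $\omega=(\omega_2,\dots,\omega_N)$ with $\omega_i\in\mathcal T\cup\{0\}$. For $\tau\ge2$ its matrices are
$$Q^i_\tau=\begin{cases}\bar QK_{\theta_\tau},&\tau=\omega_i,\\ \bar QK_{-\theta_\tau},&\tau\in\mathcal T\setminus\{\omega_i\},\\ \bar Q,&\tau\notin\mathcal T.\end{cases}$$
All of them have the form (1).

**Step 6.2: A formula for the reward.** Put $\varphi(y)=(y-1/2)/\delta$, $v=(1-\delta)\varphi$ and $p(x)=\bar Q(x,1/2)$. Then
$$\varphi(y)=y-\tfrac12+v(y),\qquad\bar Q\varphi=v,\qquad P\varphi\le v,\qquad\bar QK_\theta\varphi=v+p\theta/\delta.$$
The inequality holds because $G\varphi\ge\varphi$.

Let $\Phi_t$ be the sum of $v$ over the last observations of the arms played by time $t$. Then $|\Phi_t|\le NH/2$. The conditional mean of $Y_t-1/2+\Phi_t-\Phi_{t-1}$ is:

- at most zero for a play of an arm $i\ge2$ with lag 1;
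- equal to $\pm p(x)\theta_\tau/\delta$ for a play of an arm $i\ge2$ with lag $\tau\in\mathcal T$ and previous observation $x$, with the plus sign exactly when $\tau=\omega_i$;
- zero for every other play.

For $\tau\in\mathcal T$, let $A_{i,\tau}$ be the sum of $\tau p(x)$ over the plays of arm $i$ with lag $\tau$ up to time $T$. The lags of an arm sum to at most $T$, so $A_i:=\sum_{\tau\in\mathcal T}A_{i,\tau}\le T$. Put $\kappa=1/(4L\delta)\ge H/(5L)$ and $Z=\kappa\sum_{i\ge2,\,\tau\in\mathcal T}\pm A_{i,\tau}$, with the signs above. Summing over $t$ gives
$$\mathbb E_\omega R(T)\le T/2+\mathbb E_\omega Z+NH/2.\tag{17}$$
If no arm $i\ge2$ is ever played with lag 1, we also have $\mathbb E_\omega R(T)\ge T/2+\mathbb E_\omega Z-NH/2$.

**Step 6.3: A schedule for the informed player.** Schedule the arms with $\omega_i\ne0$ one after another. For arm $i$, divide time into frames of length $4\omega_i$. In each complete frame, choose $t_0$ among its first $\tau_0$ slots and play arm $i$ at the times
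$$t_0,\ t_0+2,\ \dots,\ t_0+2H,\quad\text{and}\quad t_0+2H+\omega_i.$$
These plays lie in the first $3\omega_i$ slots of the frame. Any $\tau_0$ consecutive slots therefore contain at most $H+1$ plays of one scheduled arm.

Collisions with previously scheduled arms exclude at most $N(H+1)(H+2)<\tau_0/2$ values of $t_0$. So we can avoid all collisions and also make the lag at $t_0$ odd in every frame after the first. Give all remaining slots to arm 1.

Arm $i$ now uses no lag in $\mathcal T$ except $\omega_i$, and it never uses lag 1. Its state $x$ at time $t_0+2H$ follows $H$ transitions of $\bar Q$, so
$$\mathbb Ep(x)\ge\frac{1-(1-\delta)^{H+1}}3\ge\frac{1-e^{-1}}3>\frac15.$$
Hence $\mathbb EA_{i,\omega_i}\ge\lfloor T/(4\omega_i)\rfloor\,\omega_i/5\ge T/40$. Combining this with Step 6.2, every policy satisfies, on system $\omega$,
$$r_s(T)\ge\kappa\sum_{i:\omega_i\ne0}\Big(\frac T{40}-\mathbb E_\omega A_{i,\omega_i}\Big)-NH.\tag{18}$$

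**Step 6.4: The profitable lag is hard to find.** Let
$$\Lambda=\sum_{\tau\in\mathcal T}\frac1\tau\ge\frac12\log\frac L{\tau_0}\ge\frac14\log L\ge1,\qquad\lambda_\tau=\frac1{\tau\Lambda}.$$
Thus $\lambda$ is a probability distribution on $\mathcal T$.

Fix a policy, an arm $i\ge2$, and the other coordinates of $\omega$. Write $\mathbb E^\tau$ for expectation when $\omega_i=\tau$, and $\mathbb E^0$ when $\omega_i=0$. These two systems differ only in $Q^i_\tau$. Revealing the state just before $K_{\pm\theta_\tau}$ is applied can only increase the Kullback–Leibler divergence. The divergence between their rows at $x$ is therefore at most
$$p(x)\,\mathrm{kl}\big(\tfrac12-\theta_\tau,\tfrac12+\theta_\tau\big)\le p(x)\frac{4\theta_\tau^2}{1/4-\theta_\tau^2}\le\frac{2p(x)\tau^2}{L^2}.$$
By the chain rule, the divergence between the laws of the two histories is at most $2\tau\,\mathbb E^0A_{i,\tau}/L^2$. Since $0\le A_{i,\tau}\le T$, Pinsker's inequality gives
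$$\mathbb E^\tau A_{i,\tau}\le\mathbb E^0A_{i,\tau}+\frac TL\sqrt{\tau\,\mathbb E^0A_{i,\tau}}.$$
Averaging with respect to $\lambda$ and using Jensen's inequality,
$$\sum_\tau\lambda_\tau\mathbb E^\tau A_{i,\tau}\le\frac T{\tau_0\Lambda}+T\sqrt{\frac{\mathbb E^0A_i}{L^2\Lambda}}.$$
As $\tau_0\ge200$, we conclude that
$$\mathbb E^0A_i\le\frac{L^2\log L}{40000}\quad\Longrightarrow\quad\sum_\tau\lambda_\tau\Big(\frac T{40}-\mathbb E^\tau A_{i,\tau}\Big)\ge\frac T{100}.\tag{19}$$

**Step 6.5: Part (a).** Take $L=\lceil400\sqrt{T/\log T}\rceil$. For $T\ge C(NH^2)^5$ with $C$ large, we have $\tau_0^2\le L\le T/4$ and $\log L\ge\frac14\log T$. Then $A_i\le T\le L^2\log L/40000$, so the premise of (19) always holds.

Draw $\omega_2,\dots,\omega_N$ independently from $\lambda$. By (18) and (19), the average strong regret is at least
$$\frac{(N-1)HT}{500L}-NH\ge cNH\sqrt{T\log T}.$$

**Step 6.6: Part (b).** On the system $\omega=0$, (17) gives $r_w(T)\ge\kappa\sum_{i\ge2}\mathbb EA_i-NH/2$. Also $\kappa(N-1)\ge NH/(10L)$. The assumed bound on the weak regret therefore yields an arm $i$ that satisfies, on this system,
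$$\mathbb EA_i\le10^{-5}L^2\log L+5L\le\frac{L^2\log L}{40000}.$$
The last inequality uses $L\ge40000$.

Draw $\omega_i$ from $\lambda$ and keep the other coordinates zero. By (18) and (19), the average strong regret is at least $HT/(500L)-NH$. ∎

### Step 7: Proving the corollaries

For Corollary 1, the lower bound is Theorem 2(a). For the upper bound, let $L(t)$ be the largest power of two not exceeding $\max\{2,S^{-1}\sqrt{t/\log(2t)}\}$. If $T\ge S^2$, each term in Theorem 1(b) is $O(SNH\sqrt{T\log T})$. If $T<S^2$, then $r_s(T)\le T\le S\sqrt T$.

For the upper bound in Corollary 2, choose a power of two $L$ of order $W/\log W$, and use the schedule $L(t)=\min\{L,2^{\lfloor\log_2(t+1)\rfloor}\}$. If the constant in $L$ is small enough and $c_0$ is large enough, Theorem 1(a) gives $r_w(T)\le W$. Theorem 1(b) gives
$$r_s(T)=O\big(T\log W/W+W+\sqrt{T\log T}\big).$$
The first term dominates when $W\le\sqrt{T\log T}$.

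For the lower bound, apply Theorem 2(b) with $L=\lceil C'W/\log W\rceil$, where $C'$ is large enough that $10^{-6}NHL\log L\ge W$. The other conditions of that theorem hold for large $T$. ∎

### Step 8: Proving Theorem 3

Arm 3 has the single state 0. Arms 1 and 2 have states $0,1/3,2/3,1$ and first observation 0. Their active chain moves up or down with equal probability, and stays put if the move is blocked. It is symmetric, irreducible and aperiodic.

For these two arms, let $G_2$ send $\{2/3,1\}$ to 1 and $\{0,1/3\}$ to 0. For $\tau\ge3$, let $G_\tau$ send every state to 1 if $\tau=\omega$, and to 0 otherwise. Then $Q_2(1,1)=Q_2(0,0)=1$.

A player who knows $\omega$ plays arms 1 and 2 at times 1 and 2. It waits on arm 3 through time $\omega$, and then alternates between arms 1 and 2. It earns $T-\omega$.

Now run any policy on the system with no special lag. Call a slot *live* if it is a play with lag 2 whose previous observation was nonzero. A slot that is not live either has lag 1, with conditional mean reward at most $5/6$, or has reward zero.

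Two consecutive slots cannot both be live. To see this, suppose $t,t+1$ is the first such pair. Then $a_{t-2}=a_t\ne a_{t-1}$ and $Y_{t-1}\ne0$. Slot $t-1$ thus has nonzero reward and does not have lag 1, so it is live. This contradicts the choice of the pair. The expected reward is therefore at most $T-\lfloor T/2\rfloor/6$.

Each arm uses at most $\sqrt{2T}$ distinct lags, since its lags sum to at most $T$. Draw $\omega$ uniformly from $\{3,\dots,D+2\}$. The runs with and without the special lag can be coupled to agree unless the latter uses lag $\omega$ on arm 1 or 2. This has probability at most $2\sqrt{2T}/D$. The average strong regret is thus at least
$$\frac{\lfloor T/2\rfloor}6-(D+2)-\frac{2\sqrt2\,T^{3/2}}D.$$
Taking $D=\lceil T^{3/4}\rceil$ completes the proof. ∎
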